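# Auditing Compositions Under Monotone Likelihood Ratios: Certifying Is Cheaper Than Attacking

Claude

*Autonomous unpublished manuscript*

## Abstract

A white-box privacy audit observes scores from single training steps and must report the privacy profile of $c$ composed steps. We determine how many scores this takes when the steps are i.i.d. and the two score distributions have a monotone likelihood ratio. For large $c$ and small additive error $\eta\ge\exp(-\sqrt{\log c})$, the worst-case answer is $\Theta(c\sqrt{\log c}/\eta^2)$. The lower bound already holds for known Laplace noise with an unknown sampler. For Gaussian noise of known scale with an unknown sampler, the answer is $\Theta(c(\log c)^{1/4}/\eta^2)$, provided $\eta\ge\exp(-(\log c)^{1/4})$. Our estimator for the monotone class also gives a lower confidence bound that is valid for arbitrary score distributions. In contrast, learning an $\eta$-optimal attack on the composition takes $\Theta(c\log c/\eta^2)$ scores in that class, and certifying one step and then composing the certificate takes at least as many.

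## 1 Introduction

The differential privacy (DP) guarantee of an iterative algorithm such as DP-SGD is obtained by composing the guarantees of its steps. An audit can follow the same route: insert a canary gradient, record a one-dimensional score at each step, estimate the score distributions with and without the canary, and pass the estimates to a privacy accountant.

Consider an auditor who trusts the noise generator but not the data pipeline. The canary may be sampled at the wrong rate, duplicated or clipped incorrectly. Each training run of $c$ steps supplies $c$ scores. How many runs does it take to find the privacy profile of a whole run?

Koskela and Mohammadi (2024) proposed an audit that needs no parametric knowledge of the noise or the sampling. They estimate both score distributions by histograms and convolve the resulting privacy loss distribution with itself. Their convergence theorem concerns one step. They describe the composed estimate as heuristic and list its lack of confidence intervals as a limitation. Later work gives rigorous confidence bands for the trade-off curve of the sampled pair (Shi et al., 2026; Koskela, 2026), and composes empirical privacy loss distributions to test DP libraries (Cebere et al., 2026).

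We ask how far this approach can be improved. We consider scores with a monotone likelihood ratio, which covers Laplace and Gaussian noise under any sampler that adds a nonnegative multiple of the canary. For one step this case is easy, because threshold tests are optimal. Under composition, the privacy loss can be spread over about $\log c$ scales of the score distribution, each too weak to be detected alone. The auditor must pay for these scales, but measuring their total effect costs less than locating them.

Section 2 gives the definitions and Section 3 the lower bounds. Section 4 presents the matching auditor, and Section 5 discusses related results. The proofs are in the appendices.

Our contributions, for i.i.d. steps, large $c$ and small error $\eta$, are the following.

- We show that estimating the composed profile of a monotone pair takes $\Theta(\sqrt{\log c}/\eta^2)$ runs in the worst case, for $\eta\ge\exp(-\sqrt{\log c})$.
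- For known Gaussian noise and an unknown sampler, we show that it takes $\Theta((\log c)^{1/4}/\eta^2)$ runs, for $\eta\ge\exp(-(\log c)^{1/4})$. Even here, no number of runs independent of $c$ is enough.
- We give a lower confidence bound for the composed profile. It is valid for all score distributions and attains the first rate on monotone pairs.
- We show that learning a near-optimal attack on monotone pairs takes $\Theta(\log c/\eta^2)$ runs. Audits that exhibit an attack, or that compose a single-step certificate, are therefore suboptimal.

## 2 Background

### 2.1 Privacy Profiles

For a pair of distributions $E=(P,Q)$, the privacy profile is the hockey-stick divergence
$$\delta_E(\varepsilon)=\sup_{0\le\phi\le1}\{P(\phi)-e^\varepsilon Q(\phi)\},\qquad\varepsilon\in\mathbb R,$$
where $P(\phi)=\int\phi\,dP$. We write $\mathrm{TV}(E)=\delta_E(0)$. The product of two pairs is $E\otimes F$, the $c$-fold composition is $E^c=(P^c,Q^c)$, and $G_\mu=(\mathcal N(\mu,1),\mathcal N(0,1))$ for $\mu\ge0$. We compare pairs by
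$$\Delta^+(E,F)=\sup_{\varepsilon\in\mathbb R}\frac{\delta_E(\varepsilon)-\delta_F(\varepsilon)}{1+e^\varepsilon},\qquad\Delta(E,F)=\max\{\Delta^+(E,F),\Delta^+(F,E)\}.$$
The factor $1+e^\varepsilon$ also appears in the single-step bounds of Koskela and Mohammadi. These distances compare Bayes errors, as in Kaissis et al. (2024). Indeed, with $\pi=1/(1+e^\varepsilon)$,
$$\frac{\delta_E(\varepsilon)}{1+e^\varepsilon}=\pi-\mathrm{err}_\pi(E),\qquad\mathrm{err}_\pi(E)=\int\min\{\pi\,dP,(1-\pi)\,dQ\}.$$
If $E$ is a post-processing of $F$, then $\Delta^+(E,F)=0$.

Throughout, $R=(P+Q)/2$, and $\theta$ and $\Lambda$ are defined by
$$dP=(1+\theta)\,dR,\qquad dQ=(1-\theta)\,dR,\qquad\Lambda=c\int\theta^2\,dR.$$
The constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute.

**Lemma 1.**

1. $\Delta^+(E\otimes F,E'\otimes F)\le\Delta^+(E,E')$.
2. $\Delta^+(G_\mu,G_{\mu'})\le[\mu-\mu']_+$.
3. $\mathrm{err}_\pi(E^c\otimes G_{2\sqrt v})\le e^{-(\Lambda+v)/2}$ for all $v\ge0$.

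*Proof.* For 1, condition on the output of $F$, which only changes the prior $\pi$. For 2, use post-processing if $\mu\le\mu'$, and otherwise the total variation distance between $\mathcal N(\mu,1)$ and $\mathcal N(\mu',1)$. For 3, the Bayes error is at most the affinity $\int\sqrt{dP\,dQ}$, which is multiplicative. The affinity is $\int\sqrt{1-\theta^2}\,dR\le e^{-\Lambda/(2c)}$ for $E$, and $e^{-v/2}$ for $G_{2\sqrt v}$. ∎

### 2.2 Score Distributions

Let $\mathcal P_{\rm mon}$ be the class of pairs on the real line for which $\theta$, or equivalently the likelihood ratio, is nondecreasing. No smoothness is assumed.

To model an unknown sampler, let $Q$ be the law of the noise $Z$ and $P$ the law of $Z+W$. The contribution $W\ge0$ of the canary is independent of $Z$ and has an arbitrary unknown law. We call this class $\mathcal P_{\rm Lap}$ when $Z$ is standard Laplace and $\mathcal P_{\rm Gauss}$ when $Z$ is standard normal. The latter consists of mixture-of-Gaussians mechanisms (Choquette-Choo et al., 2024). Other known noise scales reduce to these by rescaling.

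Both classes lie in $\mathcal P_{\rm mon}$, since their likelihood ratios are mixtures of nondecreasing functions. We set
$$D=\log c\quad\text{for }\mathcal P_{\rm mon}\text{ and }\mathcal P_{\rm Lap},\qquad\quad D=\sqrt{\log c}\quad\text{for }\mathcal P_{\rm Gauss}.$$

## 3 Difficulties in Auditing Compositions

The auditor receives $n$ independent samples from each of $P$ and $Q$ and may randomize. It must succeed with probability at least $0.9$ for every pair $E$ in the class.

**Theorem 2.** There are absolute constants $c_0,\eta_0,\kappa>0$ such that the following hold for $c\ge c_0$, $0<\eta\le\eta_0$ and each of the three classes.

- **(a) Estimation.** Estimating $\mathrm{TV}(E^c)$ to within $\eta$ requires $n\ge\kappa c\sqrt D/\eta^2$.
- **(b) Attack.** Finding an $\eta$-optimal attack, that is, a test $\phi$ with $P^c(\phi)-Q^c(\phi)\ge\mathrm{TV}(E^c)-\eta$, requires $n\ge\kappa cD/\eta^2$.
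- **(c) Single-step certificate.** Finding a pair $\widehat E$ with $\delta_{\widehat E}\le\delta_E$ on $\mathbb R$ and $\mathrm{TV}(\widehat E^c)\ge\mathrm{TV}(E^c)-\eta$ requires $n\ge\kappa cD/\eta^2$.

In the hard instances, the sampler occasionally counts the canary $4j$ times. The index $j$ ranges over an unknown subset of about $D$ values.

The growing factors come from not knowing the form of the sampler. Suppose the noise is Gaussian and $W$ is known to be Bernoulli with an unknown rate $\gamma\le1/2$. The sample mean, clipped to $[0,1/2]$, estimates $\gamma$ to within $O(n^{-1/2})$. Since $\chi^2(P_{\gamma'}\|P_\gamma)\le2(e-1)(\gamma'-\gamma)^2$, all of the composed profile is then estimable from $O(c/\eta^2)$ samples.

## 4 Histogram-Based Auditing with a Gaussian Correction

We treat rare and frequent scores separately. Rare scores enter a histogram that is composed directly. Frequent scores are summarized by one number.

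### 4.1 Composing Pooled Histograms

Call a test $\phi:\mathbb R^c\to[0,1]$ *increasing* if it is nondecreasing in every coordinate. We first extend the Dvoretzky–Kiefer–Wolfowitz bound to such tests.

**Theorem 3.** Let $\widehat P$ be the empirical distribution of $n$ samples from $P$. Suppose some point has $P$-mass at least $1-b$, where $b=1$ is allowed. Then
$$\mathbb E\sup_{\phi\text{ increasing}}|\widehat P^c(\phi)-P^c(\phi)|\lesssim\sqrt{\frac{c\log(2+bc)}n}.$$

The *pooled histogram* $\widehat E_*$ is the empirical pair binned by the pool-adjacent-violators algorithm. Its bins are the linear pieces of the concave hull of the empirical ROC curve $x\mapsto(\widehat Q(x,\infty),\widehat P(x,\infty))$ (Fawcett and Niculescu-Mizil, 2007).

**Corollary 4.** Suppose $P$ and $Q$ both satisfy the assumption of Theorem 3, and let $t=C\sqrt{c\log(2+bc)/n}$. With probability at least $0.99$, we have $\Delta^+(\widehat E_*^c,E^c)\le t$. If $E\in\mathcal P_{\rm mon}$, then on the same event $\Delta(\widehat E_*^c,E^c)\le t$, and an increasing likelihood ratio test of $\widehat E_*^c$ is a $t$-optimal attack.

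With $b=1$ this matches Theorem 2(b) on $\mathcal P_{\rm mon}$. To match Theorem 2(a), we will make $b$ small by merging the frequent scores.

### 4.2 Replacing the Frequent Scores by a Gaussian Mechanism

For an interval $B$, let $E_0$ be the post-processing of $E$ that collapses $B$ to a point. If $\theta$ is small on $B$, the discarded information acts as one independent Gaussian mechanism.

**Lemma 5.** Let $a=\sup_B|\theta|$, $b=R(\mathbb R\setminus B)$ and $v=c\int_B\theta^2dR$. Then
$$\Delta\big(E^c,\;E_0^c\otimes G_{2\sqrt v}\big)\lesssim(1+\Lambda)(a+b)+\sqrt{b\Lambda}.$$

Thus it is enough to estimate the quadratic functional $v$, without learning $\theta$ on $B$.

### 4.3 Pseudocode

**Algorithm 1.** The inputs are $c$, a resolution $L=2^S$, and $n=\lceil cL^2(\sqrt D+S)\rceil$. Ties between scores are broken by independent uniform variables. If $c<L^{13}$, return $\widehat E_*^c$ computed from $n$ samples of each distribution. Otherwise perform the following steps, drawing fresh samples in each.

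1. **Cells.** Set $\beta=L^{10}/c$ and $J=\lceil\log_2(c/L^7)\rceil$. Cut $[\beta,1-\beta]$ at distances $(1-2\beta)2^{-j}$, $j=1,\dots,J$, from each of its ends. This gives two *end cells* and $2J-2$ *inner cells*. For $m=0,\dots,2S$, the bins of level $m$ are the two end cells and the $2^m$ equal parts of each inner cell.

2. **Pilot.** Draw $n$ samples from $R$. Map each cut point $u$ to the order statistic of rank $\lceil nu\rceil$, which moves the cells and bins to the score axis. Let $B$ be their union. For a bin $I$ of original length $\nu_I$, put $e_I=\nu_I^{-1/2}\mathbf 1_I$.

3. **Frequent scores.** Draw $n$ uniform signs $Y_i$. Draw $X_i$ from $P$ if $Y_i=1$ and from $Q$ otherwise. With $k_m$ the number of bins of level $m$, compute
$$\widehat v_m=\frac c{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}\sum_{I\text{ of level }m}e_I(X_i)e_I(X_{i'}),\qquad\widehat v=\max_m\Big[\widehat v_m-\frac{40c\sqrt{2^mk_m}}n\Big]_+.$$

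4. **Rare scores.** Draw $n$ samples from each of $P$ and $Q$. Collapse $B$ and form the pooled histogram $\widehat E_{0*}$.

5. **Output.** Return $\widehat F=\widehat E_{0*}^c\otimes G_{2\sqrt{\widehat v}}$.

The *general version* is as stated, with $D=\log c$.

The *Gaussian version* uses $D=\sqrt{\log c}$ and changes the bins after Step 2. Let $[x_1,x_2]$ be the union of the inner cells, and let $y$ be the largest cell endpoint in $(x_1,x_2-1]$. If there is none, set $\widehat v=0$. Otherwise replace the level-$m$ bins in $[x_1,y]$ by $2^m\lceil y-x_1\rceil$ bins of equal width. On these use $e_I=(|I|\,q)^{-1/2}\mathbf 1_I$, where $q$ is the standard normal density.

### 4.4 Convergence Result and Confidence Bounds

**Theorem 6.** Let $c\ge2$ and $0<\eta\le1/2$. For a suitable $L=\Theta(1/\eta)$, Algorithm 1 uses
$$O\Big(\frac{c\,(\sqrt D+\log(1/\eta))}{\eta^2}\Big)$$
samples, and the following hold with probability at least $0.9$.

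- **(a)** For an arbitrary pair $E$ on the real line, the general version satisfies $\delta_{E^c}(\varepsilon)\ge\delta_{\widehat F}(\varepsilon)-(1+e^\varepsilon)\eta$ simultaneously for all $\varepsilon$.
- **(b)** We have $\Delta(\widehat F,E^c)\le\eta$ for the general version if $E\in\mathcal P_{\rm mon}$, and for the Gaussian version if $E\in\mathcal P_{\rm Gauss}$.

The pointwise median of the profiles from $O(\log(1/\alpha))$ repetitions raises the confidence to $1-\alpha$. Error $\eta$ in $\Delta$ implies error $2\eta$ in total variation, so Theorems 2 and 6 combine as follows.

**Corollary 7.** For $c\ge c_0$ and $e^{-\sqrt D}\le\eta\le\eta_0/2$, estimating the composed profile to error $\eta$ in $\Delta$ takes $\Theta(c\sqrt D/\eta^2)$ samples in each of the three classes.

## 5 Relation to Existing Work

The closest upper bound we know is that of Guo et al. (2019). They learn strongly monotone problems on $c$-dimensional product distributions from $\widetilde O(c/\eta^2)$ samples. In our problem, the logarithms hidden in such a bound are the number of training runs at fixed accuracy. We determine them, and they differ between estimation and attack. Holzman et al. (2026) bound deviations of empirical product measures over more general classes of sets.

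The bands of Shi et al. (2026) and Koskela (2026) concern the pair that is sampled. Composing such a single-step band is subject to Theorem 2(c). Agrawal et al. (2026) use a Gaussian limit of the audit statistic in one-run auditing. We do not assume that the composition is nearly Gaussian. Haghifam et al. (2025) bound the reference samples needed for membership inference against Gaussian mean estimation, where the unknown object is the data distribution.

Several ideas we use are known. The gap between $\sqrt D$ for testing and $D$ for learning is classical (Ingster and Suslina, 2003), and Wei et al. (2019) found a $\sqrt{\log}$ factor for testing over the monotone cone in a Gaussian sequence model. Related gaps appear in estimating learnability (Kong and Valiant, 2018) and likelihood-free testing (Gerber and Polyanskiy, 2024). Pensia et al. (2024) use logarithmically many likelihood ratio scales to study quantized testing. Lemma 5 is a partial form of the central limit theorem for composition (Dong et al., 2022). Step 3 follows the penalized estimation of quadratic functionals of Laurent and Massart (2000).

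## 6 Conclusions

Composed histogram audits can be given distribution-free lower confidence bounds, at a sample cost that is optimal for monotone pairs in the stated range. That cost is below the worst-case cost of learning an attack.

Some questions remain open. For $\eta<e^{-\sqrt D}$ our bounds differ by the term $\log(1/\eta)$, and we have not matched the attack lower bound for $\mathcal P_{\rm Gauss}$. Our errors are additive, so they do not resolve values $\delta\ll\eta$. We assume i.i.d. steps with one score per step. The constants and powers of $L$ were chosen to keep the proofs short, and we make no claim about practical sample sizes.

## A Proof of Theorem 2

It suffices to treat $\mathcal P_{\rm Lap}$ and $\mathcal P_{\rm Gauss}$. There $Q$ is fixed, so its samples carry no information. Norms and covariances in this appendix are taken under $Q$.

### A.1 The Hard Instances

Let $r_s$ be the likelihood ratio of $Z+s$ against $Z$, and put
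$$\psi_j=\frac{r_{4j}-1}{\|r_{4j}-1\|_2},\qquad\Gamma_{jk}=Q(\psi_j\psi_k),\qquad1\le j,k\le d.$$
Take $d=\lfloor(\log c)/20\rfloor$ for Laplace noise and $d=\lfloor\sqrt{(\log c)/80}\rfloor$ for Gaussian noise. Then $d\asymp D$ for large $c$.

For Laplace noise, $r_s(x)=e^{|x|-|x-s|}\le e^s$ and $Q(r_s^2)=\frac23e^s+\frac13e^{-2s}$. For $4\le s\le t$, this gives $\operatorname{Var}r_s\ge e^s/2$ and $\operatorname{Cov}(r_s,r_t)\le e^s$.

For Gaussian noise, $\operatorname{Cov}(r_s,r_t)=e^{st}-1$ and $\|r_s\|_3=e^{s^2}$.

In both cases the $\psi_j$ are nondecreasing, so their covariances are nonnegative. We obtain
$$\Gamma_{jj}=1,\qquad0\le\Gamma_{jk}\le2e^{-2|j-k|},\qquad\sum_k\Gamma_{jk}\le2,\qquad\|\psi_j\|_3\le3c^{1/10}.$$

For $\xi\in\{0,1\}^d$ and $0<\rho\le1$, define
$$f_\xi=\rho\sum_j\xi_j\psi_j,\qquad dP_\xi=(1+f_\xi)\,dQ,\qquad E_\xi=(P_\xi,Q).$$
This pair belongs to the class. It has $W=4j$ with probability $\rho\xi_j/\|r_{4j}-1\|_2\le\sqrt2e^{-2j}$, and $W=0$ otherwise. With $|\xi|=\sum_j\xi_j$, we have $\rho^2|\xi|\le\|f_\xi\|_2^2\le2\rho^2|\xi|$.

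**Lemma A.1.** For $c\ge c_0$, we have $\mathrm{TV}(E_\xi^c)\ge\frac18\min\{1,\rho\sqrt{c|\xi|}\}$.

*Proof.* Let $\xi\ne0$ and $z=\sqrt c\,\|f_\xi\|_2$. Scaling $f_\xi$ down is a post-processing, since it amounts to resampling from $Q$ with a fixed probability. It is therefore enough to prove $\mathrm{TV}(E^c_\xi)\ge z/8$ when $z\le1$.

The function $\psi=f_\xi/\|f_\xi\|_2$ satisfies $\|\psi\|_3^3\le27d^{3/2}c^{3/10}=o(\sqrt c)$, uniformly in $\xi$. Let $\chi_P$ and $\chi_Q$ be the means of $e^{i\psi/\sqrt c}$ under $P_\xi$ and $Q$. Taylor's formula gives
$$|\chi_Q-1|\le\frac1{2c},\qquad\chi_P-\chi_Q=\|f_\xi\|_2\,Q\big(\psi e^{i\psi/\sqrt c}\big)=\frac zc\,(i+o(1)).$$
Hence $|\chi_Q|^c\ge1/2$ and $(\chi_P/\chi_Q)^c=e^{z(i+o(1))}$. For large $c$, it follows that $2\,\mathrm{TV}(E_\xi^c)\ge|\chi_P^c-\chi_Q^c|\ge z/4$. ∎

**Lemma A.2.** If $\xi,\xi'$ are independent with i.i.d. Bernoulli$(p)$ entries and $p\le1/2$, then $\mathbb E\exp(\xi^\top\Gamma\xi'/2)\le e^{4p^2d}$.

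*Proof.* The entries of $\Gamma\xi'/2$ lie in $[0,1]$ and sum to at most $|\xi'|$. Since $e^x-1\le2x$ on $[0,1]$, the expectation over $\xi$ is at most $e^{2p|\xi'|}$. The expectation of this is at most $\exp(dp(e^{2p}-1))\le e^{4p^2d}$. ∎

### A.2 Estimation

Draw $\xi$ as in Lemma A.2 with $p=1/(10\sqrt d)$, and let $\rho^2=1/(2n)$. Then
$$1+\chi^2(\mathbb E P_\xi^n\,\|\,Q^n)=\mathbb E(1+\rho^2\xi^\top\Gamma\xi')^n\le e^{0.04}.$$
So the mixture $\mathbb EP_\xi^n$ is within $0.11$ of $Q^n$ in total variation.

For large $c$, we have $|\xi|\ge\sqrt d/20$ with probability at least $0.9$. On that event, Lemma A.1 gives
$$\mathrm{TV}(E_\xi^c)\ge t:=\tfrac18\min\Big\{1,\sqrt{c\sqrt d/(40n)}\Big\}.$$
Suppose $t>2\eta$. The estimate then exceeds $\eta$ with probability at least $0.81$ under the mixture, and at most $0.1$ when $P=Q$. This is a contradiction. Hence $t\le2\eta$, which proves (a) for $\eta<1/16$.

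### A.3 Attack

Now take $p=10^{-6}$ and $\rho^2=\min\{p/n,\,1/(2cd)\}$. Let $\mathcal D$ denote the samples and the auditor's randomness. Let $\xi'$ be a conditionally independent draw from the posterior of $\xi$ given $\mathcal D$. The mutual information satisfies
$$I(\xi;\xi')\le I(\xi;\mathcal D)\le n\,\mathbb E\,\mathrm{KL}(P_\xi\|Q)\le n\,\mathbb E\|f_\xi\|_2^2\le2p^2d.$$
The Donsker–Varadhan inequality and Lemma A.2 give $\mathbb E\,\xi^\top\Gamma\xi'\le2(2p^2d+4p^2d)=12p^2d$.

Let $\phi$ be the auditor's test, and put $A(\xi)=P_\xi^c(\phi)-Q^c(\phi)$ and $H(\xi)=\mathbf 1\{A(\xi)>0\}$. The signed measure $M=\mathbb E[H(\xi)(P_\xi^c-Q^c)\mid\mathcal D]$ has total mass zero. Therefore
$$\mathbb E\big[[A(\xi)]_+\mid\mathcal D\big]=M(\phi-\tfrac12)\le\tfrac12\|dM/dQ^c\|_{L^2(Q^c)}.$$
Since $0\le c\rho^2\xi^\top\Gamma\xi'\le1$, the square of this norm is
$$\mathbb E\Big[H(\xi)H(\xi')\big((1+\rho^2\xi^\top\Gamma\xi')^c-1\big)\,\Big|\,\mathcal D\Big]\le2c\rho^2\,\mathbb E[\xi^\top\Gamma\xi'\mid\mathcal D].$$
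By Jensen's inequality, $\mathbb E[A(\xi)]_+\le3p\rho\sqrt{cd}$. Hence $A(\xi)\le30p\rho\sqrt{cd}$ with probability at least $0.9$.

For large $c$, we also have $|\xi|\ge pd/4$ with probability at least $0.9$, and then $\mathrm{TV}(E_\xi^c)\ge\rho\sqrt{pcd}/16$. Thus, with probability at least $0.8$,
$$\mathrm{TV}(E_\xi^c)-A(\xi)\ge3\cdot10^{-5}\rho\sqrt{cd}.$$
A successful auditor forces the right side to be at most $\eta$. For $\eta\le2\cdot10^{-5}$ this excludes $\rho^2=1/(2cd)$. So $\rho^2=p/n$, and (b) follows.

### A.4 Single-Step Certificates

We turn a certificate into an attack. Let $\mathrm{ROC}_E(\alpha)=\sup\{P(\phi):Q(\phi)\le\alpha\}$. By convex duality, this equals $\inf_\varepsilon\{\delta_E(\varepsilon)+e^\varepsilon\alpha\}$. A successful certificate therefore satisfies $\mathrm{ROC}_{\widehat E}\le\mathrm{ROC}_E$. Both curves vanish at $0$, because $P\ll Q$.

Define a distribution $\widetilde P$ by $\widetilde P(x,\infty)=\mathrm{ROC}_{\widehat E}(Q(x,\infty))$. By concavity, $(\widetilde P,Q)$ has a nondecreasing likelihood ratio $\widetilde r$ and the same ROC curve as $\widehat E$. The curve of a product is determined by those of its factors (Dong et al., 2022). So the increasing test $\phi=\mathbf 1\{\prod_i\widetilde r(x_i)>1\}$ satisfies
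$$\widetilde P^c(\phi)-Q^c(\phi)=\mathrm{TV}(\widehat E^c).$$
Threshold tests are optimal for $E$, so $P(x,\infty)=\mathrm{ROC}_E(Q(x,\infty))\ge\widetilde P(x,\infty)$. Stochastic dominance gives $P^c(\phi)\ge\widetilde P^c(\phi)$. Hence $\phi$ is an $\eta$-optimal attack, and (c) follows from (b). ∎

## B Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* For $j\ge1$, let $Z_j$ be the supremum of $|\widehat P(I)-P(I)|$ over half-lines $I$ with $P(I)\le2^{-j}$. For the uniform empirical distribution function $F_n$, the process $(F_n(u)-u)/(1-u)$ is a martingale. The quantile transform and Doob's inequality, applied in each direction, give $\mathbb EZ_j^2\le16\cdot2^{-j}/n$.

Let $g:\mathbb R\to[0,1]$ be nondecreasing, so that $g=\int_0^1\mathbf 1\{g>s\}\,ds$. Put $u(s)=\min\{P(g>s),P(g\le s)\}$, which is at most $b$. Let $w_j$ be the Lebesgue measure of $\{s\in[0,1]:2^{-j-1}<u(s)\le2^{-j}\}$.

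The indicators $\mathbf 1\{g>s\}$ have nonnegative covariances. If two levels are counted in $w_j$ and attain the minimum on the same side, their covariance is at least $2^{-j-2}$. Hence
$$\operatorname{Var}_Pg\ge\tfrac18\sum_j2^{-j}w_j^2.$$
Let $j_0=\lfloor\log_2c\rfloor$ and $\mathcal J=\{1\le j\le j_0:2^{-j-1}<b\}$, so that $|\mathcal J|\lesssim\log(2+bc)$. Integrating over $s$ and applying the Cauchy–Schwarz inequality gives
$$|\widehat P(g)-P(g)|\le\Big(8\operatorname{Var}_Pg\sum_{j\in\mathcal J}2^jZ_j^2\Big)^{1/2}+Z_{j_0+1}.\tag{B.1}$$

Now fix an increasing $\phi$ and let $P_t=(1-t)P+t\widehat P$. Let $g_{i,t}(x)$ be the integral of $\phi$ against $P_t$ in all coordinates except the $i$th, which is set to $x$. The average $g_t=c^{-1}\sum_ig_{i,t}$ is nondecreasing, and
$$\frac d{dt}P_t^c(\phi)=c\big(\widehat P(g_t)-P(g_t)\big).$$
Bessel's inequality gives $\sum_i\operatorname{Var}_{P_t}g_{i,t}\le\operatorname{Var}_{P_t^c}\phi\le1/4$. Since $P_t\ge(1-t)P$, we get $\operatorname{Var}_Pg_t\le1/(4c(1-t))$. Inserting this in (B.1) and integrating over $t$ yields
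$$|\widehat P^c(\phi)-P^c(\phi)|\le\Big(8c\sum_{j\in\mathcal J}2^jZ_j^2\Big)^{1/2}+cZ_{j_0+1}.$$
The right side does not depend on $\phi$, and its expectation has the stated order. ∎

*Proof of Corollary 4.* Write $\delta^\uparrow$ for the profile restricted to increasing tests. Always $\delta^\uparrow_{E^c}\le\delta_{E^c}$.

Equality holds for monotone pairs. To see this, clip the log-likelihood ratio to $[-M,M]$ and call the result $\ell_M$. The tests $\mathbf 1\{\sum_i\ell_M(x_i)>\varepsilon\}$ are increasing and converge $(P^c+Q^c)$-almost everywhere to an optimal test as $M\to\infty$. For a finitely supported pair they are optimal for large $M$.

Next, the empirical pair $\widehat E=(\widehat P,\widehat Q)$ satisfies $\delta^\uparrow_{\widehat E^c}=\delta_{\widehat E_*^c}$. The inequality $\ge$ holds because $\widehat E_*$ is a monotone pair obtained by merging intervals.

For the converse, the empirical ROC curve lies below its chord within each bin. Conditionally on the bin, $\widehat P$ is therefore stochastically smaller than $\widehat Q$. If one of the two masses is zero, take the two conditional laws to be equal. Given an increasing $\phi$, average it over each product of bins using the conditional laws of $\widehat Q$. The new test depends only on the bins, has the same $\widehat Q^c$-mean, and has no smaller $\widehat P^c$-mean. This proves $\le$.

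By Theorem 3 and Markov's inequality, with probability at least $0.99$ all increasing tests have both empirical means within $t/4$ of their true values. All three claims follow on this event. ∎

## C Proof of Lemma 5

We may assume $a,b\le1/10$, since $\Delta\le1$. Let $\bar\theta$ be the $R$-average of $\theta$ on $B$, and put $\mu^2=4c\int_B(\theta-\bar\theta)^2dR$. Since $\int\theta\,dR=0$, we have $R(B)|\bar\theta|\le\sqrt{b\Lambda/c}$. Thus $0\le4v-\mu^2\le8b\Lambda$. By Lemma 1, replacing $G_{2\sqrt v}$ with $G_\mu$ costs at most $\sqrt{8b\Lambda}$.

The log-likelihood ratio of $P(\cdot\mid B)$ against $Q(\cdot\mid B)$ is
$$\ell=2\operatorname{artanh}\theta-2\operatorname{artanh}\bar\theta=2(\theta-\bar\theta)(1+O(a^2)).$$
Under $P(\cdot\mid B)$ we have $\mathbb Ee^{-\ell}=1$, so $\mathbb E\ell=\mathbb E[\ell-1+e^{-\ell}]=\frac12(1+O(a))\,\mathbb E\ell^2$. The mean $\lambda$ and variance $\sigma^2$ of $\ell$ therefore satisfy
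$$c\lambda=\tfrac12\mu^2(1+O(a+b)),\qquad c\sigma^2=\mu^2(1+O(a+b)).$$

Work under the first distribution of each pair, and condition on the collapsed sample. Let $\ell_0$ be its log-likelihood ratio and $N$ the number of its points in $B$. The log-likelihood ratio of $E^c$ is $\ell_0$ plus a sum of $N$ independent copies of $\ell$. That of $E_0^c\otimes G_\mu$ is $\ell_0$ plus a $\mathcal N(\mu^2/2,\mu^2)$ variable.

We use the mean central limit theorem (Goldstein, 2010): a sum of $N$ i.i.d. centered variables $\zeta_i$ of variance $\sigma^2>0$ is within $\mathbb E|\zeta_1|^3/\sigma^2$ of $\mathcal N(0,N\sigma^2)$ in 1-Wasserstein distance. Here this bound is $O(a)$, and the degenerate cases are immediate. The two added terms are thus at Wasserstein distance at most
$$O(a)+|N\lambda-\mu^2/2|+|\sigma\sqrt N-\mu|\lesssim a+(\mu+\mu^2)(a+b+1-N/c).$$
We have $\mathbb E(1-N/c)\le2b$ and $\mu^2\le4\Lambda$. Finally, $\mathrm{err}_\pi$ is the mean of the 1-Lipschitz function $s\mapsto\min\{\pi,(1-\pi)e^{-s}\}$ of the log-likelihood ratio. Averaging over the collapsed sample proves the lemma. ∎

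## D Proof of Theorem 6

We prove both claims with error $O(1/L)$ for $L\ge L_0$, where $L_0$ is a large absolute constant. The theorem follows by taking $L$ to be a power of two of order $1/\eta$. If $c<L^{13}$, then $\log(2+c)\lesssim S$ and Corollary 4 suffices. Assume from now on that $c\ge L^{13}$, so $\beta\le L^{-3}$.

We may also assume that $R$ has no atoms. This holds for $\mathcal P_{\rm Gauss}$. The general version uses only the order of the scores, so in its analysis we can replace $X$ by $R((-\infty,X))+U\,R(\{X\})$, where $U$ is the tie-breaking variable. This makes $R$ uniform and preserves both monotonicity and all composed profiles.

### D.1 Random Errors

**The pilot.** Let $I$ be a bin of level $2S$ from Step 2, or one of the two tails outside $B$, for which we put $\nu_I=\beta$. Then $R(I)$ has law $\mathrm{Beta}(k,n+1-k)$ with $|k-n\nu_I|\le1$. So $\mathbb E(R(I)-\nu_I)^2\lesssim\nu_I/n$. Moreover, $\nu_I\gtrsim L^5/c$ and $\sum_I\nu_I^{-1}\lesssim L^42^J\lesssim c/L^3$. By Chebyshev's inequality,
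$$|R(I)/\nu_I-1|\le L^{-2}\quad\text{for all these }I,\tag{D.1}$$
except with probability $O(cL/n)\le0.01$. The same bound then holds for unions of these intervals. Fix such a pilot, and define $a,b,v$ as in Lemma 5. Then $b\le3\beta\le3L^{-3}$.

**The rare scores.** Both distributions in $E_0$ have an atom of mass at least $1-6L^{10}/c$. By Corollary 4 and Lemma 1, with probability at least $0.99$,
$$\Delta^+(\widehat F,F)\lesssim\sqrt{cS/n}\le1/L,\qquad\text{where }F=E_0^c\otimes G_{2\sqrt{\widehat v}}.\tag{D.2}$$
If $E$ is monotone, so is $E_0$, and (D.2) holds with $\Delta$. It remains to compare $F$ with $E^c$.

**The frequent scores.** Norms and inner products are now taken in $L^2(R)$. Suppose that
$$\|e_I\|^2=1+O(L^{-2}),\qquad k_m\lesssim2^m(D+S).\tag{D.3}$$
For the general version this follows from (D.1). We check the Gaussian version in Section D.4.

Let $\Pi_m$ be the orthogonal projection onto the span of the level-$m$ functions. These have disjoint supports, and $\mathbb E[Y\mid X]=\theta(X)$. Hence
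$$v_m:=\mathbb E\widehat v_m=c\sum_I\langle\theta,e_I\rangle^2=(1+O(L^{-2}))\,c\|\Pi_m\theta\|^2.$$
In the Hoeffding decomposition of $\widehat v_m-v_m$, the linear and degenerate parts have second moments at most
$$\frac{4c^2}n\sum_I\langle\theta,e_I\rangle^2\|e_I\|^2\le\frac{8v_m}{L^2S}\qquad\text{and}\qquad\frac{2c^2}{n(n-1)}\sum_I\|e_I\|^4\le\frac{8c^2k_m}{n^2}.$$
Apply Chebyshev's inequality and sum over the $2S+1$ levels. With probability at least $0.98$, the two parts are bounded for all $m$ by $50\sqrt{v_m}/L$ and $40c\sqrt{2^mk_m}/n$, respectively. The second bound is the penalty in Step 3, and it is $O(2^m/L^2)$. On this event, for every $m$,
$$v_m-C\Big(\frac{\sqrt{v_m}}L+\frac{2^m}{L^2}\Big)\le\widehat v\le\max_{m'}\Big(v_{m'}+\frac{50\sqrt{v_{m'}}}L\Big).\tag{D.4}$$
The total failure probability is at most $0.04$. The rest of the proof is deterministic.

### D.2 Validity for Arbitrary Pairs

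If $\Lambda>L$, Lemma 1 gives $\mathrm{err}_\pi(E^c)\le e^{-L/2}$. Then $\Delta^+(\widehat F,E^c)\lesssim1/L$ for any output.

Let $\Lambda\le L$. Let $E'$ be the post-processing of $E$ that resamples each score in $B$ from $R$ conditioned on its level-$2S$ bin. Its function $\theta'$ equals $\Pi_{2S}\theta$ on $B$ and $\theta$ elsewhere, and its collapsed pair is again $E_0$.

Every bin has mass $\gtrsim L^5/c$, so $\sup_B|\theta'|\lesssim\sqrt{\Lambda/L^5}\le L^{-2}$. With $v'=c\|\Pi_{2S}\theta\|^2\le L$, Lemma 5 gives
$$\Delta\big((E')^c,\,E_0^c\otimes G_{2\sqrt{v'}}\big)\lesssim1/L.$$
The spans are nested, so (D.4) gives $\sqrt{\widehat v}\le\sqrt{v'}+O(1/L)$. Lemma 1 and post-processing yield $\Delta^+(F,E^c)\lesssim1/L$. Together with (D.2), this proves (a).

### D.3 Accuracy for Monotone Pairs

By monotonicity, $|\theta|\ge a$ throughout one of the two tails. Hence
$$\Lambda-v=c\int_{\mathbb R\setminus B}\theta^2dR\ge a^2L^{10}/2.\tag{D.5}$$
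Collapsing $B$ leaves $\theta$ unchanged on the tails, so Lemma 1 gives
$$\mathrm{err}_\pi(E^c)\le e^{-\Lambda/2},\qquad\mathrm{err}_\pi(F)\le e^{-(\Lambda-v+\widehat v)/2}.\tag{D.6}$$
If $a>L^{-2}$, both errors are $O(1/L)$ whatever $\widehat v\ge0$ is, and we are done. Assume $a\le L^{-2}$. We claim that
$$c\,\|\theta\mathbf 1_B-\Pi_m\theta\|^2\lesssim2^{-m}v+\Lambda/L^3,\qquad0\le m\le2S.\tag{D.7}$$

Consider first the general version. The end cells have mass $O(L^7/c)$, so by (D.5) they contribute $O(L^7a^2)=O(\Lambda/L^3)$.

Each inner cell $K$ has two neighbouring cells in $B$, each of mass at least $R(K)/3$. On one of them, $|\theta|\ge\sup_K|\theta|$. Therefore $c\sum_KR(K)\sup_K\theta^2\lesssim v$. The bins of $K$ have mass $O(2^{-m}R(K))$, and the oscillations of $\theta$ on them sum to at most $2\sup_K|\theta|$. So $K$ contributes $O(c\,2^{-m}R(K)\sup_K\theta^2)$. Summing over $K$ proves (D.7).

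Since $L^{-2}\le2^{-m}$, (D.4) and (D.7) give
$$\widehat v\ge v-C\Big(2^{-m}v+\frac\Lambda{L^3}+\frac{\sqrt v}L+\frac{2^m}{L^2}\Big).\tag{D.8}$$

If $\Lambda>L$, take $m=2S$. Then $\widehat v\ge v-O(\Lambda/L)\ge v-\Lambda/2$, so both errors in (D.6) are $O(1/L)$.

If $\Lambda\le L$, take the least $m\ge0$ with $2^m\ge L\sqrt v$. This $m$ is at most $2S$, and (D.8) becomes $\widehat v\ge v-O(\sqrt v/L+L^{-2})$. Combined with the upper bound in (D.4), this gives $|\sqrt{\widehat v}-\sqrt v|\lesssim1/L$. Lemmas 1 and 5 then give $\Delta(F,E^c)\lesssim1/L$.

This proves (b) for the general version.

### D.4 The Gaussian Version

By Section D.3, it remains to check (D.3) and (D.7) for $E\in\mathcal P_{\rm Gauss}$ when $a\le L^{-2}$. We need one inequality.

**Lemma D.1.** Let $r(x)=\mathbb E\,e^{Wx-W^2/2}$ with $W\ge0$, and let $h=(r-1)\sqrt q$. For every $t\ge3$,
$$\int_{-\infty}^th'(x)^2dx\lesssim\int_{-1}^{t+1}h(x)^2dx.$$

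*Proof.* Write $M^2$ for the integral on the right. The function $r$ is smooth, convex and nondecreasing. On one of $[-1,0]$ and $[0,1]$ we have $|r-1|\ge|r(0)-1|$, so $|r(0)-1|\lesssim M$. It therefore suffices to bound the derivative of $g=(r-r(0))\sqrt q$, whose $L^2$ norm on $[-1,t+1]$ is $O(M)$.

Monotonicity on $[3,4]$ gives $r(3)-r(0)\lesssim M$. By convexity, $0\le r'(x)\le r(3)-r(2)\lesssim M$ for $x\le2$. Hence $|g'(x)|\lesssim M(1+x^2)\sqrt{q(x)}$ there, and this range contributes $O(M^2)$.

For $x\ge0$, the function $g$ is a nonnegative mixture of the functions
$$g_s(x)=k(x-2s)(1-e^{-sx}),\qquad k(z)=e^{-z^2/4}.$$
Since $k(z\pm1)=k(z)e^{\mp z/2-1/4}$, we have $k(z)+|k'(z)|\lesssim k(z-1)+k(z+1)$. For $x\ge2$, we also have $se^{-sx}\le1-e^{-sx}\le2(1-e^{-s(x\pm1)})$. Thus $|g_s'(x)|\lesssim g_s(x-1)+g_s(x+1)$, and the same inequality holds for $g$. Squaring and integrating over $[2,t]$ completes the proof. ∎

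**Checking (D.3).** On $B$ we have $dQ/dR=1+O(L^{-2})$. The new functions $e_I$ have unit norm under $Q$, which gives the first part of (D.3).

Each of $Q(-\infty,x_1)$ and $Q(x_2,\infty)$ lies between $C^{-1}L^7/c$ and $CL^{10}/c\le CL^{-3}$. So $x_1\le-1$, $x_2\ge4$ and $x_2-x_1\lesssim\sqrt{\log c}$. The middle cut point has $Q$-quantile $1/2+O(L^{-2})$, so $y$ exists and does not lie to its left.

If the cut point with index $j$ lies to the right of $x_2-1$, the Gaussian tail bounds give
$$2^{-j}\lesssim Q(x_2-1,\infty)\le e^{Cx_2}\,Q(x_2,\infty)\lesssim e^{C\sqrt{\log c}}L^{10}/c.$$
Since also $2^{-j}\ge L^7/(2c)$, only $O(\sqrt{\log c}+S)$ cells lie to the right of $y$. This gives the bound on $k_m$.

**Checking (D.7).** The unchanged cells are handled as in Section D.3. On $B$, the likelihood ratio $r$ satisfies
$$(r-1)/2=\theta/(1-\theta)=\theta+O(L^{-2}|\theta|).$$
Approximating $(r-1)/2$ in place of $\theta$ therefore costs $O(L^{-4}v)$.

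For a new bin $I$, let $h_I$ be the Lebesgue average of $h$ on $I$. The function $h_Iq^{-1/2}\mathbf 1_I$ is a multiple of $e_I$, and Poincaré's inequality gives
$$\int_I\big(r-1-h_Iq^{-1/2}\big)^2dQ=\int_I(h-h_I)^2dx\le4^{-m}\int_Ih'(x)^2dx.$$
Sum over the new bins and apply Lemma D.1 with $t=x_2-1$. Since $[-1,x_2]\subset B$, the sum is $O(4^{-m}v/c)$. This proves (D.7) and completes the proof of Theorem 6. ∎
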